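# Minimax Rates for Multi-task Quantile Regression under the Transnormal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the conditional quantiles of many responses can be estimated at once under the transnormal model. The bound of Fan, Xue & Zou (2016) is replaced by a non-asymptotic one that holds in all dimensions, is uniform in the quantile level, and needs only row-wise Euclidean accuracy of the latent regression coefficients. A matching lower bound identifies the exact cost of the unknown transformations. With known correlations, simultaneous consistency is possible precisely when the number of responses is $e^{o(n)}$ and their total explained variance is at most $ne^{o(\sqrt{\log n})}$. We also obtain minimax rates for sparse correlation matrices in high dimensions and for bandable Cholesky factors. Both improve on the rates that follow from optimal estimation of the whole matrix, and both are attained by convex programming.

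**Key Words:** Copula model; Quantile regression; Prediction interval; Minimax rate; Rank correlation; Cholesky decomposition.

## 1 Introduction

Suppose that a vector $z\in\mathbb R^{p_0}$ is used to predict responses $y_1,\dots,y_{q_0}$, where either dimension may exceed the sample size. Under the check loss at level $\tau$, the best prediction of $y_j$ is its conditional quantile $Q_{\tau j}$ given $z$. We study the estimation of these quantiles under the transnormal, or Gaussian copula, model. With $x=(z',y')'$ and $p=p_0+q_0$, the model postulates unknown increasing coordinatewise maps $f=(g,h)$ such that

$$f(x)\sim N_p(0,\Sigma),\qquad \operatorname{diag}(\Sigma)=1,\qquad \varepsilon_0\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le K:=1/\varepsilon_0, \tag{1}$$

where $\varepsilon_0\in(0,1)$ is fixed.

Fan, Xue & Zou (2016), henceforth FXZ, observed that the quantiles have a closed form, and proposed a plug-in estimator. We refer throughout to the preprint version of their paper. Their general bound, derived in the proof of their Theorem 2, is

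$$\|\hat Q_\tau-Q_\tau\|_{\max}=O_P\left(\frac1M\left[\sqrt{\frac{\log q_0}{n}}+\sqrt{\frac{\log n\log p_0}{n^\kappa}}+\xi\sqrt{\log n}\right]\right). \tag{2}$$

Here $\kappa<1$, $M$ is a lower bound on the response densities, and $\xi$ is the error of a correlation estimator in the matrix $\ell_1$ norm. FXZ applied (2) to sparse correlation matrices and to bandable Cholesky factors.

Related work treats parts of this problem. For one response with $s$-sparse coefficients, Cai & Zhang (2018) obtained the prediction error $s\sqrt{\log p/n}$ at a fixed point whose coordinates avoid the tails. Zhao (2026) obtained sharp bounds for normal-score correlation matrices and applied them to coefficient estimation. His analysis concerns the scores of the training sample, whose mean squared error is of order $\log\log n/n$ (Bobkov & Ledoux 2019, Berthet & Fort 2020). The optimal spectral-norm rates are $s\sqrt{\log p/n}$ for sparse covariance matrices (Cai & Zhou 2012) and $n^{-(2\alpha-1)/(4\alpha)}+\sqrt{\log p/n}$ for bandable Cholesky factors (Liu & Ren 2020). For Gaussian data with a bandable covariance matrix, Lee et al. (2021) showed that an optimal covariance estimator need not give an optimal regression estimator. To our knowledge, no minimax theory is available for the multi-task quantile problem.

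This paper supplies such a theory. Let $m\le p_0\wedge q_0$ bound, up to a constant, the total variance of $h(y)$ explained by $g(z)$, and put

$$a(n,m)=\frac{\log(1+\sqrt{m/n})}{\sqrt{\log 2m}},\qquad \Lambda=\log\log\{16+(p_0\wedge n)\},\qquad L=\log\{2(q_0\wedge n)\}.$$

We show that the cost of the unknown transformations is exactly of order

$$r=a(n,m)+\sqrt{\frac{\Lambda\log 2m+\log 2q_0}{n}}. \tag{3}$$

In the range of dimensions covered by the proof of (2), the rate (3) replaces the middle term of (2) by a term of smaller order. Outside that range, (2) can fail for every estimator (Remark 2). The cost of the unknown correlations improves as follows.

| Setting | From (2) and the estimators of FXZ | This paper |
|---|---|---|
| General | $\ell_1$-norm error $\times\sqrt{\log n}$ | spectral-norm error $\times\sqrt L$ |
| $s$-sparse rows | $s\sqrt{\log p\log n/n}$ | $\sqrt{(s\log p+s^2\log s)L/n}$ |
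| Bandable, $\alpha>1/2$ | $(\log p/n)^{\alpha/(2\alpha+2)}\sqrt{\log n}$ | $n^{-(2\alpha+1)/(4\alpha+4)}\sqrt L$ |

The last two rates are accompanied by matching lower bounds.

Section 2 describes the estimators and Section 3 states the results. Appendix A collects auxiliary lemmas, and Appendix B proves the theorems.

## 2 Multi-task quantile regression: model and method

### 2.1 The closed-form solution

We observe $2n$ independent copies $x_1,\dots,x_{2n}$ of $x$, with $n\ge2$, and the predictor $z$ of a further independent copy $(z,y)$. Each $f_l$ is a strictly increasing map of an open interval onto $\mathbb R$. Let $\Sigma_{zj}$ be the $j$-th column of $\Sigma_{zy}$, and define

$$\beta_j=\Sigma_{zz}^{-1}\Sigma_{zj},\qquad \rho_j^2=\beta_j'\Sigma_{zj},\qquad \sigma_j^2=1-\rho_j^2,\qquad \mu_j=\beta_j'g(z).$$

By (1), $\sigma_j^2\ge\varepsilon_0$ and $\|\beta_j\|_2^2\le K\rho_j^2$. The closed form of FXZ, written with the conditional standard deviation, is

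$$Q_{\tau j}=h_j^{-1}\{\mu_j+\sigma_j\Phi^{-1}(\tau)\}.$$

For an integer $1\le m\le p_0\wedge q_0$, let $\mathcal P(m)$ consist of the laws (1) with $\sum_j\rho_j^2\le Km$. The matrix $\Sigma_{yz}\Sigma_{zz}^{-1}\Sigma_{zy}$ has spectral norm at most $K$ and rank at most $p_0\wedge q_0$. Hence $\mathcal P(p_0\wedge q_0)$ is the whole model.

We measure accuracy by the largest error in conditional coverage,

$$\operatorname{Err}(\hat Q)=\max_{j\le q_0}\ \sup_{0<\tau<1}\left|\Pr(y_j\le\hat Q_{\tau j}\mid z,x_1,\dots,x_{2n})-\tau\right|.$$

This loss requires no density assumption. Every prediction interval $[\hat Q_{\tau/2,j},\hat Q_{1-\tau/2,j}]$ has conditional coverage within $2\operatorname{Err}(\hat Q)$ of $1-\tau$. Corollary 1 converts our bounds to the scale used in (2).

### 2.2 Estimation of transformation

The first $n$ observations are used for the margins. Set

$$\hat g_l(u)=\Phi^{-1}\left(\frac{1+\#\{i\le n:x_{il}<u\}}{n+2}\right).$$

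The last $n$ observations provide pilot estimates $\tilde\beta_j$ and $\hat\sigma_j^2$, the latter always clipped to $[\varepsilon_0,1]$. Given a tolerance $\zeta\ge0$, put

$$\hat\beta_j=\tilde\beta_j\,I\{\|\tilde\beta_j\|_2>2\zeta\},\qquad \hat\mu_j=\hat\beta_j'\hat g(z),\qquad u_{\tau j}=\Phi\{\hat\mu_j+\hat\sigma_j\Phi^{-1}(\tau)\}.$$

The estimator $\hat Q_{\tau j}$ is the $\lceil nu_{\tau j}\rceil$-th smallest of the first $n$ observed values of $y_j$.

### 2.3 Estimation of regression coefficients

Any correlation estimator yields pilots by substitution. For two structured classes we estimate $\beta_j$ directly.

Let $\hat T$ be Kendall's tau matrix of the last $n$ observations, and let $\hat R=\sin(\pi\hat T/2)$ entrywise. Write $\|w\|_{(k)}=\max_{|S|\le k}\|w_S\|_2$, which is a norm. Below, $C_*$ is a sufficiently large constant, and the output of an infeasible program is set to zero.

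#### 2.3.1 Sparse correlation matrix

Let $\mathcal G_0(s)$ consist of the laws (1) in which each row of $\Sigma$ has at most $s\ge1$ nonzero off-diagonal entries. The vector $\beta_j$ may still be dense. We sum a Neumann series, as in local solvers for sparse linear systems (Andoni et al. 2019), and denoise each matrix–vector product in a way that depends on the vector.

Put $\bar s=s+1$. Given $v\in\mathbb R^p$ with support $J$, solve for each $i\le p_0$ the convex program

$$\min_{\theta\in[0,1]^J}\sum_{l\in J}\theta_lv_l^2\quad\text{subject to}\quad\sum_{l\in J}\theta_l\le\bar s,\quad\big\|((1-\theta_l)\hat R_{il})_{l\in J}\big\|_{(\bar s)}\le\delta. \tag{4}$$

Set $\mathcal A_\delta(v)_i=\sum_l\theta_l\hat R_{il}v_l$. Vectors in $\mathbb R^{p_0}$ are padded with zeros when needed.

Let $\delta_t=C_*\sqrt{\{\log p+(t+1)\bar s\log\bar s\}/n}$, and let $\Pi_t$ be the projection onto the centered Euclidean ball of radius $K(1-\varepsilon_0^2)^t$. For task $j$, compute

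$$v_0=\Pi_0\mathcal A_{\delta_0}(1_{\{p_0+j\}}),\qquad v_t=\Pi_t\{v_{t-1}-\varepsilon_0\mathcal A_{\delta_t}(v_{t-1})\}.$$

With $T=\lceil K^2\log n\rceil$, the pilots are $\tilde\beta_j=\varepsilon_0\sum_{t<T}v_t$ and $\hat\sigma_j^2=1-\tilde\beta_j'v_0$.

#### 2.3.2 Bandable Cholesky factor

Write $\Sigma^{-1}=(I-A)'D^{-1}(I-A)$, with $A$ strictly lower triangular and $D$ diagonal. Following Bickel & Levina (2008), let $\mathcal H_\alpha$ consist of the laws (1) with

$$\max_i\sum_{l<i-k}|A_{il}|\le c_0k^{-\alpha}\quad\text{for all }k\ge1.$$

We assume $\alpha>1/2$. For this class we index regression coefficients by lag, so that lag $l$ refers to predictor $p_0+1-l$. Lemma 7 shows that, for a constant $C_1$,

$$\sum_{l\ge k}|\beta_{jl}|\le C_1k^{-\alpha}\quad\text{for all }k\ge1. \tag{5}$$

We use dyadic blocks, an idea taken from the row-wise thresholding of Liu & Ren (2020). Let $k_0=\lceil n^{1/(2\alpha+2)}\rceil$. Partition the lags $1,\dots,n\wedge p_0$ into $J_0=[1,k_0]$ and $J_t=(2^{t-1}k_0,2^tk_0]$ for $t\ge1$. Put $k_t=\lceil2^{-t/2}k_0\rceil$ and $d_t=\sqrt{\{(t+1)k_t+\log n\}/n}$.

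For $j\le n$, let $\tilde\beta_j$ be any vector that is supported on these lags, satisfies (5), and obeys

$$\big\|(\hat R_{zj}-\hat R_{zz}\tilde\beta_j)_{J_t}\big\|_{(k_t)}\le C_*d_t\quad\text{for all }t. \tag{6}$$

Set $\hat\sigma_j^2=1-\tilde\beta_j'\hat R_{zj}$. For $j>n$, take $\tilde\beta_j=0$ and $\hat\sigma_j=1$.

## 3 Theoretical properties

Fix an error probability $\eta\in(0,1/2)$. Constants $c,C$ depend only on $\varepsilon_0$ and $\eta$, and also on $\alpha,c_0$ when $\mathcal H_\alpha$ is considered. Constants in lower bounds do not involve $\eta$. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum.

We call $R$ the *minimax rate* over a class if two statements hold. For each $\eta$, some estimator has $\sup\Pr(\operatorname{Err}>CR)\le2\eta$, and every estimator has $\sup\Pr(\operatorname{Err}\ge cR)\ge c$.

### 3.1 A general theory

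The pilots are required to satisfy one condition.

**(A)** With probability at least $1-\eta$, $\ \max_j\{\|\tilde\beta_j-\beta_j\|_2+|\hat\sigma_j^2-\sigma_j^2|\}\le\zeta$.

**Theorem 1.** *Suppose that the law belongs to $\mathcal P(m)$ and that (A) holds. For all $n,p_0,q_0$, with probability at least $1-2\eta$,*

$$\operatorname{Err}(\hat Q)\le C\big(r+\zeta\sqrt L\big).$$

**Corollary 1.** *Let the pilots be obtained by substitution from a symmetric estimator $\hat\Sigma$ based on the last $n$ observations. Suppose that $\|\hat\Sigma-\Sigma\|_2\le\xi$ with probability at least $1-\eta$, and take $\zeta=C_*\xi$. Fix $\tau_0\in(0,1/2)$ and assume $r+\xi\sqrt L\to0$. For large $n$, with probability at least $1-2\eta$,*

$$\|\hat Q_\tau-Q_\tau\|_{\max}\le\frac{C_{\tau_0}}{M}\big(r+\xi\sqrt L\big)\quad\text{for all }\tau\in[\tau_0,1-\tau_0].$$

*Here $M$ is any lower bound on the marginal density of each $y_j$ between $Q_{\tau j}$ and $\hat Q_{\tau j}$. One may take the infimum of these densities over the sets $\{u:|h_j(u)-h_j(Q_{\tau j})|\le1\}$.*

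The spectral norm of a symmetric matrix is at most its $\ell_1$ norm, so the hypothesis on $\hat\Sigma$ is weaker than that of FXZ. Their proof also treats $\|\Sigma_{zz}^{-1}\|_\infty$ and $\|\Sigma_{yz}\|_\infty$ as constants, and neither quantity enters here. The next theorem shows that $r$ cannot be improved.

**Theorem 2.** *For all $n,p_0,q_0$ and $m\le p_0\wedge q_0$, there is a matrix $\Sigma$ allowed in $\mathcal P(m)$ such that every estimator, even one that knows $\Sigma$, satisfies*

$$\sup_f\Pr\{\operatorname{Err}(\hat Q)\ge c(1\wedge r)\}\ge c.$$

*Hence $1\wedge r$ is the minimax rate over $\mathcal P(m)$ when $\Sigma$ is known.*

**Remark 1.** For $m\le n$ we have $a(n,m)\asymp\sqrt{m/(n\log2m)}$. In general, $r\to0$ if and only if

$$\log 2q_0=o(n)\quad\text{and}\quad\log(1+m/n)=o(\sqrt{\log n}).$$

For one response and arbitrarily many predictors, $r\le C\sqrt{\log\log(16+n)/n}$, however dense $\beta_1$ is.

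**Remark 2.** The proof of Theorem 1 of FXZ uses a union bound containing the term $p_0/(n^{1-\kappa}\sqrt{\log n})$. It therefore requires $p_0=o(n^{1-\kappa}\sqrt{\log n})$. In this range, $a(n,m)+\sqrt{\Lambda\log(2m)/n}=o(n^{-\kappa/2})$, so Corollary 1 improves (2).

Some restriction on the dimensions is necessary for (2). Take $p_0=q_0=m=n$ and $\rho=(\log n)^{-1/2}$ in Step 3 of the proof of Theorem 2. The responses are standard normal and $\max_j|\mu_j|\le2$ with probability tending to one, so $M$ stays bounded below. With $\hat\Sigma=\Sigma$, the bound (2) would be $O_P(n^{-\kappa/2}\log n)$. Yet every estimator of the medians has worst-case error at least $c/\log n$ with probability at least $c$.

### 3.2 Sparse correlation matrix

Define $\zeta_s=\sqrt{(s\log p+s^2\log s)/n}$.

**Theorem 3.** *(i) Over $\mathcal G_0(s)$, the pilots of Section 2.3.1 satisfy (A) with $\zeta=C\zeta_s$. Consequently, over $\mathcal G_0(s)\cap\mathcal P(m)$, with probability at least $1-2\eta$,*

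$$\operatorname{Err}(\hat Q)\le C\{a(n,m)+\zeta_s\sqrt L\}.$$

*(ii) If $p_0\ge C_2(q_0s^3)^4$ for a large absolute constant $C_2$, then the minimax rate over $\mathcal G_0(s)$ is $1\wedge\{a(n,q_0)+\zeta_s\sqrt L\}$.*

The rate $\zeta_s$ is of smaller order than the spectral-norm rate $s\sqrt{\log p/n}$ whenever $s\to\infty$ and $\log s=o(\log p)$. For example, if $s\asymp\log p\asymp n^{2/5}$, the spectral-norm rate diverges, whereas $\zeta_s\asymp n^{-1/10}\sqrt{\log n}$.

### 3.3 Bandable Cholesky factor

**Theorem 4.** *Let $\alpha>1/2$ and*

$$R_\alpha=n^{-\frac{2\alpha+1}{4\alpha+4}}\sqrt L+\sqrt{\frac{\log2q_0}{n}}.$$

*(i) Over $\mathcal H_\alpha$, the pilots of Section 2.3.2 satisfy (A) with $\zeta=C\sqrt{k_0/n}$. For all $p_0$ and $q_0$, $\operatorname{Err}(\hat Q)\le CR_\alpha$ with probability at least $1-2\eta$.*

*(ii) If $p_0\ge k_0$, then the minimax rate over $\mathcal H_\alpha$ is $1\wedge R_\alpha$.*

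This rate is free of $p_0$. Its first term gains the factor $n^{-1/(4\alpha+4)}$ over the corresponding term of FXZ. The exponent is the one found by Liu & Ren (2020) under the normalized Frobenius loss; here it is attained simultaneously for all tasks.

**Remark 3.** Our tuning parameters use the constants that define each class, and we do not address adaptation. Corollary 1 also applies under $\ell_q$ sparsity with $q>0$, and under $\alpha\le1/2$, whenever a suitable $\hat\Sigma$ is available. We make no optimality claim for the correlation term in those cases.

## Appendix A: Auxiliary lemmas

The first lemma is a special case of Theorem 1(i) of Chen, Dafnis & Paouris (2015). We use it as an exponential counterpart of the variance inequality of Guo & Zhang (2022).

**Lemma 1.** *Let $X_1,\dots,X_d$ be centered jointly Gaussian vectors, each with identity covariance, whose joint covariance has spectral norm at most $K$. For nonnegative measurable $F_l$,*

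$$E\prod_lF_l(X_l)\le\prod_l\{EF_l(X_l)^K\}^{1/K}.$$

**Lemma 2.** *Let $\lambda>0$, $\Theta\ge0$ and $N\ge1$. Suppose that $E\cosh(\lambda S_j)\le\exp(w_j\Theta)$, where $0\le w_j\le1$ and $\sum_jw_j\le N$. With probability at least $1-\eta$,*

$$\max_j|S_j|\le\{\Theta+\log(4N/\eta)\}/\lambda.$$

*Proof.* Convexity gives $\sum_jE\{\cosh(\lambda S_j)-1\}\le Ne^\Theta$. Apply Markov's inequality and $e^{|u|}\le2\cosh u$. ∎

Mills' ratio shows that the derivative of $u\mapsto\Phi^{-1}\{e^u/(1+e^u)\}$ is of order $(1+|u|)^{-1/2}$. Integration gives, for $u,v\in(0,1)$,

$$|\Phi^{-1}(u)-\Phi^{-1}(v)|\asymp\frac{|\operatorname{logit}u-\operatorname{logit}v|}{\sqrt{1+|\operatorname{logit}u|+|\operatorname{logit}v|}}. \tag{7}$$

**Lemma 3.** *The error $e_l=\hat g_l(z_l)-g_l(z_l)$ has a symmetric distribution. With $P(t)=\Pr(|e_l|>t)$, for all $t>0$,*

$$P(t)\le\frac{C}{nt^2},\qquad E\big[e_l^2I\{|e_l|\le t\}\big]\le\frac Cn\log\log\{16+(nt^2\wedge n)\}. \tag{8}$$

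*Moreover, there is an absolute constant $C_0$ such that, for $1\le m\le n^2$ and $t\ge C_0$,*

$$P\{t\,a(n,m)\}\le C/(mt^2). \tag{9}$$

*Proof.* The error is a function of the $n+1$ latent values of predictor $l$. It changes sign almost surely when they all do, which proves symmetry.

The count $N$ in the definition of $\hat g_l(z_l)$ is uniform on $\{0,\dots,n\}$. Given $N$, the variable $U=\Phi(g_l(z_l))$ is Beta$(N+1,n+1-N)$. Thus $\operatorname{logit}U$ is the difference of the logarithms of independent Gamma variables with these shapes. For a Gamma variable $G_k$ of shape $k$, Chernoff's bound gives

$$\Pr\{|\log(G_k/k)|>u\}\le2\exp\{-ck\min(u,u^2)\}.$$

For real $k\in[1,n]$, put $\ell_k=1+\log(n/k)$ and $H_k=k\min(t\sqrt{\ell_k},t^2\ell_k)$. When $k=\min(N+1,n+1-N)$, we have $1+|\operatorname{logit}\{(N+1)/(n+2)\}|\ge c\ell_k$. Hence (7) yields

$$P(t)\le\frac Cn\sum_{k=1}^n\exp(-cH_k).$$

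For $1\le k_*\le k\le n$, we have $\ell_{k_*}\le2\ell_k\sqrt{k/k_*}$, and so $H_k\ge\frac12\sqrt{k/k_*}\,H_{k_*}$. We apply this in two ranges.

If $n^{-1/2}\le t\le\ell_1^{-1/2}$, take $k_*=1/[t^2\{1+\log(nt^2)\}]$. Then $k_*\in[1,n]$ and $H_{k_*}\ge1$, so the sum is at most $Ck_*$. If $t\ge\ell_1^{-1/2}$, take $k_*=1$. In these two ranges we obtain, respectively,

$$P(t)\le\frac{C}{nt^2\{1+\log(nt^2)\}},\qquad P(t)\le\frac Cn\exp(-ct\sqrt{\ell_1})\le\frac{C}{nt^2\ell_1}. \tag{10}$$

The first bound in (8) follows, being trivial for $t<n^{-1/2}$. The second follows by integrating $2uP(u)$ over $(0,t)$.

For $m\le n$, (9) follows from (10), because $na(n,m)^2\asymp m/\log2m$ and the logarithmic factor in either denominator is at least $c\log2m$. For $n<m\le n^2$, we have $a(n,m)\sqrt{\ell_1}\ge c\{1+\log(m/n)\}$. The exponential bound in (10) then gives $P\{t\,a(n,m)\}\le Cm^{-1}e^{-ct}$ for $t\ge C_0$. ∎

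The next lemma is a weighted empirical process bound of a classical type.

**Lemma 4.** *Fix $\gamma\in(1/2,1)$ and put $\varphi(u)=u^\gamma-(1-u)^\gamma$. Let $F_n$ be the empirical distribution function of $n$ independent uniform variables, and let $X=\sqrt n\sup_u|\varphi(F_n(u))-\varphi(u)|$. Then $\Pr(X>C_\gamma\sqrt t)\le Ce^{-t}$ for $t\ge1$.*

*Proof.* By symmetry it suffices to treat $u^\gamma$ in place of $\varphi$, and we may assume $t\le n$. Let $B=\lceil\log_2n\rceil$. Apply Bernstein's inequality to the number of points in $[0,2^{-b}]$, and the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on that number. Outside an event of probability $Ce^{-t}$,

$$\sup_{u\le2^{-b}}|F_n(u)-u|\le C\left\{\sqrt{2^{-b}(t+b)/n}+(t+b)/n\right\},\qquad 0\le b\le B.$$

Now use $|v^\gamma-u^\gamma|\le\min(u^{\gamma-1}|v-u|,|v-u|^\gamma)$. On $(2^{-b-1},2^{-b}]$, this bounds $|F_n(u)^\gamma-u^\gamma|$ by

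$$C2^{-b(\gamma-1/2)}\sqrt{(t+b)/n}+C\{(t+B)/n\}^\gamma\le C_\gamma\sqrt{t/n}.$$

On $[0,2^{-B}]$ the second summand alone is a bound. ∎

**Lemma 5.** *Let $\Delta=\hat R-\Sigma$. For a fixed row $i$, a fixed set $J$, an integer $k\ge1$ and $t\ge1$, with probability at least $1-e^{-t}$,*

$$\|\Delta_{iJ}\|_{(k)}\le C\sqrt{\{k\log(2+|J|/k)+t\}/n}.$$

*Proof.* Let $\varsigma=\operatorname{sign}(x_1-x_2)$, which is the sign vector of an $N(0,\Sigma)$ variable. For a unit vector $v$, Lemma 1 gives $E\exp(\lambda v'\varsigma)\le\exp(K\lambda^2/2)$. Sub-Gaussianity of such sign vectors is due to Barber & Kolar (2018).

Since $|\varsigma_i|=1$, the variable $\varsigma_iv'\varsigma$ is sub-Gaussian after centering. Hoeffding's representation of a U-statistic and Jensen's inequality show that $\sum_lv_l(\hat T_{il}-E\hat T_{il})$ is sub-Gaussian with scale $C/\sqrt n$. Take a union bound over subsets of $J$ of size $k\wedge|J|$ and over $1/2$-nets of their unit spheres. Finally, $\Sigma=\sin(\pi E\hat T/2)$ entrywise, and the sine is Lipschitz. ∎

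**Lemma 6.** *Let $Z_1,\dots,Z_q$ be independent. Suppose that each is within Kolmogorov distance $1/(8q)$ of a normal law with variance at least $v$. For any constants $b_j$,*

$$\Pr\left(\max_j|Z_j-b_j|\ge c\sqrt{v\log2q}\right)\ge1-e^{-1/4}.$$

*Proof.* Let $t=\Phi^{-1}\{1-1/(4q)\}\asymp\sqrt{\log2q}$. Each normal law puts mass at least $1/(2q)$ outside any interval of half-length $t\sqrt v$. The law of $Z_j$ therefore puts mass at least $1/(4q)$ there. Independence completes the proof. ∎

The last lemma adapts the commutator argument familiar from Wiener-type inversion theorems (Shin & Sun 2009).

**Lemma 7.** *On $\mathcal H_\alpha$ with $\alpha>1/2$, the bound (5) holds, $\sum_j\rho_j^2\le C$, and $\|\beta_j\|_1\le Cj^{-1/2}$.*

*Proof.* Let $\Gamma=(I-A)^{-1}$. The diagonal entries of $D$ lie in $[\varepsilon_0,1]$, so $\|I-A\|_2\le\sqrt K$ and $\|\Gamma\|_2\le K$. In particular, $\sum_{l\le i-k}|A_{il}|\le Ck^{-\alpha}$ for all $k\ge1$.

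Fix an index $i$ and an integer $R\ge1$. Let $\Psi$ be diagonal with entries $\psi_l=\min[1,\{1-(i-l)/R\}_+]$. With $\alpha'=\alpha\wedge3/4$, the commutator $H=\Psi A-A\Psi$ satisfies

$$\|H\|_\infty\le R^{-1}\sum_{k\le R}Ck^{-\alpha}\le CR^{-\alpha'}.$$

Let $w=\Gamma b$ with $\|b\|_\infty\le1$, and choose $i$ with $|w_i|=\|w\|_\infty$. The vector $(I-A)\Psi w=\Psi b+Hw$ vanishes at indices $l\le i-R$. Since $\Gamma$ is lower triangular,

$$\|w\|_\infty=|(\Psi w)_i|\le K\sqrt R\,(1+CR^{-\alpha'}\|w\|_\infty).$$

Taking $R$ to be a large constant proves $\|\Gamma\|_\infty\le C$. For arbitrary $i$ and $R$, row $i$ of the identity $\Psi\Gamma-\Gamma\Psi=\Gamma H\Gamma$ then gives $\sum_{l\le i-R}|\Gamma_{il}|\le CR^{-1/2}$.

The matrix with rows $\beta_j'$ equals $\Gamma_{yy}A_{yz}$. The bound on $\|\Gamma\|_\infty$ therefore gives (5). Row $t$ of $A_{yz}$ has $\ell_1$ norm at most $Ct^{-\alpha}$, so

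$$\sum_j\rho_j^2\le K\|\Gamma\|_2^2\|A_{yz}\|_F^2\le C\sum_tt^{-2\alpha}\le C.$$

Finally, $\|\beta_j\|_1\le C\sum_t|(\Gamma_{yy})_{jt}|t^{-\alpha}$. Splitting this sum at $t=j/2$ gives the last claim. ∎

## Appendix B: Technical proofs

### Proof of Theorem 1

Write $a=a(n,m)$. Since $\operatorname{Err}\le1$, we may assume that $n$ is large and $a\le1$. Then $\log(m/n)\le2\sqrt{\log2m}$, so $m\le C_\delta n^{1+\delta}$ for every $\delta>0$. In particular, $m\le n^2$.

Condition on the last $n$ observations, and suppose that the event in (A) holds. Considering retained and discarded rows separately gives

$$\|\hat\beta_j-\beta_j\|_2\le\min(3\zeta,\|\beta_j\|_2),\qquad\|\hat\beta_j\|_2^2\le4K\rho_j^2. \tag{11}$$

We decompose

$$\hat\mu_j-\mu_j=(\hat\beta_j-\beta_j)'g(z)+\sum_l\hat\beta_{jl}e_l.$$

Each of the next three steps is carried out with failure probability at most $\eta/3$.

**Step 1: the coefficients.** The first term vanishes if $\zeta=0$. Otherwise it is centered normal with variance $v_j\le K\min(9\zeta^2,K\rho_j^2)$. Apply Lemma 2 with $w_j=v_j/(9K\zeta^2)$ and $\Theta=9K\zeta^2\lambda^2/2$, and optimize over $\lambda$. We may take $N=q_0$ in general, and $N=q_0\wedge Cn^3$ when $\zeta\ge n^{-1/2}$. In either case,

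$$\max_j|(\hat\beta_j-\beta_j)'g(z)|\le C\left\{\zeta\sqrt L+\sqrt{\log(2q_0)/n}\right\}.$$

**Step 2: the predictor margins.** We use truncation in the manner of Fuk & Nagaev (1971), with Lemma 1 in place of independence. Put $b_{jl}=\hat\beta_{jl}/(2\sqrt K)$ and $w_j=\sum_lb_{jl}^2$. By (11), $w_j\le1$ and $\sum_jw_j\le Km$. For a constant $t\ge C_0$, define

$$Y_{jl}=b_{jl}e_l\,I\left\{|b_{jl}e_l|\le ta,\ |e_l|\le t\sqrt{p_0/n}\right\}.$$

By (8) and (9), the probability that $Y_{jl}\ne b_{jl}e_l$ for some $j,l$ is at most

$$\sum_{j,l}\frac{Cb_{jl}^2}{mt^2}+\frac C{t^2}\le\frac{C}{t^2}.$$

Fix $t$ so that this is at most $\eta/6$. The variables $Y_{jl}$ are symmetric, and (8) gives

$$EY_{jl}^2\le Cb_{jl}^2\Lambda/n,\qquad EY_{jl}^4\le\int_0^{ta}4u^3\frac{Cb_{jl}^2}{nu^2}\,du\le Cb_{jl}^2a^2/n.$$

The latent columns that determine $e_1,\dots,e_{p_0}$ have joint covariance $\Sigma_{zz}\otimes I_{n+1}$, whose spectral norm is at most $K$. Lemma 1 and the inequality $\cosh u\le1+u^2+u^4e^{|u|}$ yield

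$$E\exp\Big(\pm\lambda\sum_lY_{jl}\Big)\le\prod_l\{E\cosh(K\lambda Y_{jl})\}^{1/K}\le\exp(w_j\Theta),$$

where

$$\Theta=\frac Cn\left(\lambda^2\Lambda+\lambda^4a^2e^{K\lambda ta}\right).$$

Choose $\lambda=\log(2m)\big/\big[8Kt\{a+\sqrt{\Lambda\log(2m)/n}\}\big]$. Since $m\le n^2$, we have $na^2\ge c\sqrt m/\log2m$. Therefore

$$\Theta\le C\log2m+\frac{C(\log2m)^4(2m)^{1/8}}{na^2}\le C\log2m.$$

Lemma 2 now gives

$$\max_j\Big|\sum_l\hat\beta_{jl}e_l\Big|\le C\left\{a+\sqrt{\Lambda\log(2m)/n}\right\}.$$

**Step 3: the response margins.** Let $V_j(u)=\Phi[\{\Phi^{-1}(u)-\mu_j\}/\sigma_j]$ and $U_{\tau j}=\Phi\{h_j(\hat Q_{\tau j})\}$. The conditional coverage of $\hat Q_{\tau j}$ is $V_j(U_{\tau j})$. Since $\sigma_j^2$ and $\hat\sigma_j^2$ lie in $[\varepsilon_0,1]$,

$$\sup_\tau|V_j(u_{\tau j})-\tau|\le C(|\hat\mu_j-\mu_j|+\zeta). \tag{12}$$

It remains to compare $V_j(U_{\tau j})$ with $V_j(u_{\tau j})$.

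Choose $\gamma\in(1/2,1)$ and $\nu>2$ such that $\nu\gamma(1-\varepsilon_0)<1-\gamma\varepsilon_0$. This is possible because the inequality holds at $(\gamma,\nu)=(1/2,2)$. Let $X_j$ be the variable of Lemma 4 for the first $n$ values of $\Phi(h_j(y_j))$. The number $u_{\tau j}$ lies between the left and right limits of their empirical distribution function at $U_{\tau j}$. Hence

$$|\varphi(U_{\tau j})-\varphi(u_{\tau j})|\le X_j/\sqrt n.$$

At $u=\Phi(v)$ we have $\varphi'(u)\ge\gamma\exp\{(1-\gamma)v^2/2\}$. Maximizing a quadratic in $v$ gives

$$\frac{V_j'(u)}{\varphi'(u)}\le C\exp\left\{\frac{\gamma v^2}2-\frac{(v-\mu_j)^2}{2\sigma_j^2}\right\}\le CW_j,\qquad W_j=\exp\left\{\frac{\gamma\mu_j^2}{2(1-\gamma\sigma_j^2)}\right\}.$$

Thus $\sup_\tau|V_j(U_{\tau j})-V_j(u_{\tau j})|\le CW_jX_j/\sqrt n$.

Since $\mu_j\sim N(0,\rho_j^2)$, we have $EW_j^\nu=(1-\theta_j)^{-1/2}$, where

$$\theta_j=\frac{\nu\gamma\rho_j^2}{1-\gamma\sigma_j^2}\le\frac{\nu\gamma(1-\varepsilon_0)}{1-\gamma\varepsilon_0}<1.$$

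It follows that $E(W_j^\nu-1)\le C\rho_j^2$. Moreover, $W_j$ is independent of $X_j$, and

$$\max_j(W_jX_j)^\nu\le\max_jX_j^\nu+\sum_j(W_j^\nu-1)X_j^\nu.$$

Apply Lemma 4 and a union bound to the first term, and Markov's inequality to the second. This gives $\max_jW_jX_j\le C(\sqrt{\log2q_0}+m^{1/\nu})$.

Finally, $m^{1/\nu}/\sqrt n\le Ca$. For $m\le n$ this follows from $\nu>2$. For $m>n$ it follows from $m\le C_\delta n^{1+\delta}$ and $a\ge c/\sqrt{\log 2m}$. Combining these bounds with (12) and Steps 1–2 proves the theorem. ∎

### Proof of Corollary 1

For large $n$, $\xi\le\varepsilon_0/2$, so $\|\hat\Sigma_{zz}^{-1}\|_2\le2K$ on the stated event. Then $\hat\Sigma_{zz}^{-1}\hat\Sigma_{zy}$ and the estimated Schur complement are within $C\xi$ of their targets in spectral norm. Their columns and diagonal entries inherit this bound, so (A) holds.

If $\operatorname{Err}\le\tau_0/2$, inverting the conditional normal distribution function gives

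$$|h_j(\hat Q_{\tau j})-h_j(Q_{\tau j})|\le C_{\tau_0}\operatorname{Err}.$$

The marginal distribution function of $y_j$ is $\Phi\circ h_j$, so the left side is at least $M|\hat Q_{\tau j}-Q_{\tau j}|$. Apply Theorem 1. ∎

### Proof of Theorem 2

In all our lower-bound constructions, $y_j$ is conditionally normal with variance at most one. Hence

$$\operatorname{Err}(\hat Q)\ge c\min(1,\|\hat Q_{1/2}-Q_{1/2}\|_{\max}),$$

and it suffices to bound the error of the medians under a prior. We treat the three contributions to $r$ separately and use the construction for the largest.

**Step 1: the term $\sqrt{\log(2q_0)/n}$.** Take $\Sigma=I$ and $y_j\sim N(\vartheta_j,1)$, with independent priors $\vartheta_j\sim N(0,1/n)$. The posteriors are independent normals of variance $1/(3n)$, so Lemma 6 applies. This also proves the theorem for bounded $n$. From now on $n$ is large.

**Step 2: a prior on the predictor margins.** Put $\rho=(1-\varepsilon_0)/8$. Take independent predictors and disjoint sets $S_1,\dots,S_m$ of $k$ predictors each. Let $w_l$ equal $\rho g_l(z_l)$ plus independent $N(0,1-\rho^2)$ noise. Set $y_j=k^{-1/2}\sum_{l\in S_j}w_l$ for $j\le m$, and let the other responses be independent standard normals.

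The eigenvalues of $\Sigma$ belong to $\{1,1\pm\rho\}$, and the law is in $\mathcal P(m)$. The medians are $\mu_j=\rho k^{-1/2}\sum_{l\in S_j}g_l(z_l)$. We reveal the training values of all $w_l$ to the estimator. Independent priors on the $g_l$ then give independent posteriors.

Fix an integer $B\ge2$ with $4^B\le n$, and a small absolute constant $c_1$. For $2\le b\le B$, put $t_b=4^{-b}$ and $\theta_b=c_1/\sqrt{nt_b}$. Divide $(t_b,4t_b]$ into three equal intervals. Give $z_l$ the densities

$$1+\varsigma_{lb}\theta_b,\qquad 1,\qquad 1-\varsigma_{lb}\theta_b$$

on these intervals, and density one on the rest of $(0,1)$. Here the $\varsigma_{lb}$ are independent uniform signs.

Reversing $\varsigma_{lb}$ changes $g_l$ only on $(t_b,4t_b]$. By (7), the change is at most $C\theta_b/\sqrt b$, and it is at least $c\theta_b/\sqrt b$ on the middle interval. The Kullback–Leibler divergence between the two laws of one pair $(z_l,w_l)$ is therefore at most $Ct_b\theta_b^2=Cc_1^2/n$.

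For small $c_1$, the two laws of the training sample are within $1/4$ in total variation, also after averaging over the other signs. If $\pi_{lb}$ is the posterior probability that $\varsigma_{lb}=1$ given the training sample, this says that $E|2\pi_{lb}-1|\le1/4$. Hence $\pi_{lb}\in[1/4,3/4]$ with probability at least $1/2$.

Call predictor $l$ *ambiguous at level $b$* if $\pi_{lb}\in[1/4,3/4]$ and its new value lies in the middle interval at level $b$. The density there does not depend on the signs. So this event has probability at least $t_b/2$, and on it the new value does not alter the posterior. These events are independent across predictors.

**Step 3: the term $a(n,m)$.** Take $k=1$. If $m\le n$, let $B=\max(2,\lfloor\log_4m\rfloor)$. With probability at least $1-e^{-1/32}$, some predictor is ambiguous at level $B$. The corresponding median then takes two values, each with posterior probability at least $1/4$. Their distance is at least

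$$c\rho\theta_B/\sqrt B\ge c\rho\,a(n,m).$$

This argument is valid, with absolute constants, for every $\rho\in(0,1/2]$.

If $m>n$, we use a different prior. Put $u=c_1/n$ and $\delta=c_1/(4m)$. Give $z_l$ a piecewise constant density on $(0,1]$, $(1,2]$, $(2,3]$, $(3,4)$, with masses

$$(\delta,\delta,u,1-u-2\delta)\quad\text{or}\quad(u,\delta,\delta,1-u-2\delta),$$

each with probability $1/2$. The two laws of $(z_l,w_l)$ agree on $\{z_l>3\}$, so the training laws are within $2n(u+2\delta)\le1/4$ in total variation. The densities of $z_l$ also agree on $(1,2]$.

With $(1,2]$ as the middle interval, each predictor is ambiguous with probability at least $\delta/2$. Hence some predictor is ambiguous with probability at least $c$. By (7), the two possible medians then differ by at least

$$\rho\{\Phi^{-1}(u)-\Phi^{-1}(2\delta)\}\ge c\log(2m/n)/\sqrt{\log2m}\ge c\,a(n,m).$$

**Step 4: the term $\sqrt{\Lambda\log(2m)/n}$.** If $\Lambda$ is bounded, Step 1 suffices because $m\le q_0$. If $\Lambda^2\le m\le n$, then $\Lambda\log2m\le Cm/\log2m$, and Step 3 suffices. Step 3 also suffices for $m>n$, since then $a(n,m)/\sqrt{\log2m}\ge c/\log2n$.

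Assume therefore that $\Lambda$ is large and $m<\Lambda^2$. In Step 2, take $k=\lfloor\sqrt{p_0\wedge n}\rfloor$ and $B=\lfloor\log_4\sqrt k\rfloor$. Then $mk\le p_0$. By Chernoff's bound, with probability at least $1-mBe^{-\sqrt k/16}\ge1/2$, every $S_j$ contains at least $kt_b/4$ ambiguous predictors at every level $b$. On this event, the posterior variance of each $\mu_j$, $j\le m$, is at least

$$c\sum_{b=2}^Bt_b\theta_b^2/b\ge c\Lambda/n.$$

The summands of $\mu_j$ are independent under the posterior, and each has range at most $C\theta_B/\sqrt k\le Ck^{-1/4}n^{-1/2}$. By the Berry–Esseen theorem, the posterior of $\mu_j$ is within $Ck^{-1/4}\le1/(8m)$ of a normal law with the same variance. Lemma 6 gives the required bound.

For known $\Sigma$, the matching upper bound is Theorem 1 with $\zeta=0$. ∎

### Proof of Theorem 3

**Part (i).** Join two variables when their latent correlation is nonzero. Let $N_t(j)$ be the ball of radius $t$ about $y_j$ in this graph, so that $|N_t(j)|\le\bar s^{\,t}$. These sets are not random. By Lemma 5 and a union bound, with probability at least $1-\eta$,

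$$\|\Delta_{i,N_t(j)}\|_{(\bar s)}\le\delta_t\quad\text{for all }i,\ j\text{ and }t\ge0.$$

We work on this event.

Suppose that $v$ has support $J\subset N_t(j)$, and let $S_i=\{l\in J:\Sigma_{il}\ne0\}$. The indicator of $S_i$ is feasible in (4) with $\delta=\delta_t$. The solution therefore satisfies $\sum_l\theta_lv_l^2\le\|v_{S_i}\|_2^2$. Now

$$\mathcal A_{\delta_t}(v)_i-(\Sigma v)_i=\sum_l\theta_l\Delta_{il}v_l-\sum_{l\in S_i}(1-\theta_l)\Sigma_{il}v_l.$$

The first constraint in (4) gives $\sum_l\theta_l\Delta_{il}^2\le\delta_t^2$. The second gives $\|((1-\theta_l)\Sigma_{il})_{l\in S_i}\|_2\le2\delta_t$. By the Cauchy–Schwarz inequality, the displayed difference is at most $3\delta_t\|v_{S_i}\|_2$ in absolute value.

In particular, $\mathcal A_{\delta_t}(v)_i=0$ when $S_i$ is empty, so the output is supported in $N_{t+1}(j)$. Each index belongs to at most $\bar s$ of the sets $S_i$. Hence

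$$\|\mathcal A_{\delta_t}(v)-(\Sigma v)_z\|_2\le3\delta_t\sqrt{\bar s}\,\|v\|_2. \tag{13}$$

By induction on the supports, (13) applies at every step of the algorithm.

Let $H=I-\varepsilon_0\Sigma_{zz}$, so that $\|H\|_2\le1-\varepsilon_0^2$. The vectors $\Sigma_{zj}$ and $Hv_{t-1}$ lie in the balls defining $\Pi_0$ and $\Pi_t$, respectively. Thus the projections do not increase the errors. Telescoping gives

$$\Sigma_{zz}(\tilde\beta_j-\beta_j)=(v_0-\Sigma_{zj})+\sum_{t=1}^T(v_t-Hv_{t-1})-v_T.$$

Consequently,

$$\|\tilde\beta_j-\beta_j\|_2\le C\sqrt{\bar s}\sum_{t\ge0}(1-\varepsilon_0^2)^t\delta_t+C/n\le C\zeta_s.$$

Also, $\|\tilde\beta_j\|_2\le C$ and $\|v_0-\Sigma_{zj}\|_2\le C\zeta_s$, so $|\hat\sigma_j^2-\sigma_j^2|\le C\zeta_s$. This proves (A).

When $a(n,m)\le1$ we have $\log2m\le CL$, so the second term of $r$ is at most $C\zeta_s\sqrt L$. Theorem 1 gives the bound on $\operatorname{Err}$, which is trivial when $a(n,m)>1$.

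**Part (ii).** Step 3 of the proof of Theorem 2, with $m=q_0$, uses a law in $\mathcal G_0(1)$. It gives the term $a(n,q_0)$. For the other term we take standard normal margins and keep $\rho=(1-\varepsilon_0)/8$.

*A sequential prior.* Start from a matrix $\Sigma^{(0)}$ and perform $J$ steps. At each step, take a fresh group of $N$ predictors, so far uncorrelated with all other variables. Select one uniformly at random. Give it correlation $\lambda$ with every member of a set $S$ of other variables, whose distribution may depend on earlier steps. All matrices below will have eigenvalues in $[1-2\rho,1+2\rho]$.

For centered normal densities $\phi_0,\phi_1,\phi_2$ with such covariances $\Sigma,\Sigma+E_1,\Sigma+E_2$, direct integration gives

$$\int\phi_1\phi_2/\phi_0=\det(I-\Sigma^{-1}E_1\Sigma^{-1}E_2)^{-1/2}.$$

Condition on the earlier steps, and let $\Omega$ be the inverse of the current matrix. For two independent realizations of the next step, with sets $S$ and $\tilde S$, this integral equals one if different predictors are selected. Otherwise it equals $(1-\lambda^21_S'\Omega1_{\tilde S})^{-1}$.

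Suppose that $\lambda^2|1_S'\Omega1_{\tilde S}|\le1/2$ and $E\exp(6n\lambda^2|1_S'\Omega1_{\tilde S}|)\le\Xi$ at every step. The $\chi^2$ divergence created by one step, for $2n+1$ complete observations, is then at most $\Xi/N$. By convexity and the triangle inequality, the final mixture is within

$$\tfrac12J\sqrt{\Xi/N} \tag{14}$$

of the initial law in total variation.

Suppose further that (14) is at most $1/4$, that distinct responses lie in distinct components of the graph, and that $\|\beta_j-\beta_j^{(0)}\|_2\ge d$ for all $j$ and all realizations. Under each realization, the variables $(\beta_j-\beta_j^{(0)})'z$ are independent normals. Their largest absolute value exceeds $2\delta:=cd\sqrt{\log2q_0}$ with probability at least $3/4$.

Consider the event that all estimated medians are within $\delta$ of $(\beta_j^{(0)})'z$. Comparing its probabilities under the initial law and the mixture shows that the two probabilities of an error of at least $\delta$ sum to at least $1/2$. It remains to give two constructions, which together yield $d\ge c(1\wedge\zeta_s)$.

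*The term $s\log p$.* Take $\Sigma^{(0)}=I$, and perform $s$ steps with $S=\{y_j\}$ for each $j$. Thus $J=q_0s$. Set

$$N=\lfloor p_0/J\rfloor,\qquad\lambda^2=\min\{\log p_0/(48n),\ \rho^2/s\}.$$

Every matrix satisfies $\|\Sigma-I\|_2\le\lambda\sqrt s\le\rho$, and we may take $\Xi=p_0^{1/4}$. The assumption on $p_0$ makes (14) at most $1/4$. Here $d=\lambda\sqrt s\ge c\min(1,\sqrt{s\log p/n})$. This completes the proof for $s\le2$.

*The term $s^2\log s$.* Let $k=s-1\ge2$ and $\lambda^2=\min\{\log k/(12n),\ \rho^2/k^2\}$. In $\Sigma^{(0)}$, make each $y_j$ the root of a separate $k$-ary tree of depth three. The other vertices are predictors, and each edge carries correlation $\rho/\sqrt k$. Divide the $k^3$ leaves of each tree into $k$ classes of size $k^2$.

Perform $\lfloor k^3/2\rfloor$ steps for each tree, with $N=\lfloor p_0/(2J)\rfloor$. At each step, $S$ contains one leaf from each class. These leaves are chosen independently and uniformly among those used fewer than $k$ times. At least $k^2/2$ leaves are always available in each class, and all degrees remain at most $s$.

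Assign weight $\omega_l=k^{(3-t)/2}$ to a tree vertex at depth $t$, and weight one to all other variables. At every stage, $F=\Sigma-I$ has nonnegative entries and $F\omega\le2\rho\omega$ coordinatewise. Thus $\|F\|_2\le2\rho$. The series $\Omega=\sum_t(-F)^t$ also shows that every row of $\Omega$ indexed by a leaf has $\ell_1$ norm at most two.

Hence $b=\Omega1_{\tilde S}$ satisfies $\|b\|_1\le2k$, and $|b_l|\le2$ at leaves. In particular, $\lambda^2|1_S'b|\le2k\lambda^2\le1/2$. Since $\exp(12n\lambda^2)\le k$, convexity gives $\exp(6n\lambda^2|b_l|)-1\le k|b_l|/2$ at leaves. Averaging over $S$ yields

$$E\exp(6n\lambda^2|1_S'b|)\le\prod_{\text{classes}}\Big(1+\frac1k\sum_{l\in\text{class}}|b_l|\Big)\le e^2.$$

So $\Xi=e^2$, and (14) is again at most $1/4$.

The final graph is bipartite, and every walk from $y_j$ to a selected predictor $w$ of its tree has even length. Therefore

$$\Omega_{y_jw}\ge(F^4)_{y_jw}=k\lambda(\rho/\sqrt k)^3.$$

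The regression coefficient of $w$ is $-\Omega_{y_jw}/\Omega_{y_jy_j}$, and it is zero under $\Sigma^{(0)}$. Summing squares over the $\lfloor k^3/2\rfloor$ selected predictors gives

$$d\ge ck\lambda\ge c\min(1,s\sqrt{\log s/n}).$$

Together with part (i), this proves part (ii). ∎

### Proof of Theorem 4

**Part (i).** Only the last $n\wedge p_0$ predictors and the first $n\wedge q_0$ responses enter (6). By Lemma 5, with probability at least $1-\eta$, we have $\|\Delta_{iJ_t}\|_{(k_t)}\le Cd_t$ for all these variables $i$ and all blocks $t$. We work on this event.

Fix $j\le n$, and let $\beta^\circ$ be $\beta_j$ truncated to lags at most $n$. By (5), $\|\beta_j-\beta^\circ\|_2\le Cn^{-1/2}$. For any $b$ supported on these lags and satisfying (5),

$$\hat R_{zj}-\hat R_{zz}b=\Sigma_{zz}(\beta^\circ-b)+\big\{\Sigma_{zz}(\beta_j-\beta^\circ)+\Delta_{zj}-\Delta_{zz}b\big\}.$$

Since $\|b\|_1\le C_1$, the term in braces has $\|\cdot\|_{(k_t)}$ norm at most $Cd_t$ on $J_t$. Thus $\beta^\circ$ is feasible for large $C_*$, and $v=\tilde\beta_j-\beta^\circ$ satisfies $\|(\Sigma_{zz}v)_{J_t}\|_{(k_t)}\le2C_*d_t$.

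Separating the $k$ largest entries of a vector $w$ from the rest shows that

$$|u'w|\le\|w\|_{(k)}(\|u\|_2+\|u\|_1/\sqrt k).$$

The last summand is unnecessary when $w$ has at most $k$ entries, as on $J_0$. Applying this inequality block by block and using (5),

$$\varepsilon_0\|v\|_2^2\le v'\Sigma_{zz}v\le C\|v\|_2\Big(\sum_td_t^2\Big)^{1/2}+C\sum_{t\ge1}\frac{d_t}{\sqrt{k_t}}(2^tk_0)^{-\alpha}.$$

There are $O(\log n)$ blocks, so $\sum_td_t^2\le C(k_0+\log^2n)/n\le Ck_0/n$. Also $d_t^2/k_t\le C2^{t/2}/n$, so the last sum is at most $Ck_0^{-\alpha}n^{-1/2}\le Ck_0/n$. Hence $\|\tilde\beta_j-\beta_j\|_2\le C\sqrt{k_0/n}$. Furthermore,

$$|\hat\sigma_j^2-\sigma_j^2|\le K\|\tilde\beta_j-\beta_j\|_2+C\max_td_t\le C\sqrt{k_0/n}.$$

For $j>n$, Lemma 7 bounds both errors by $Cn^{-1/2}$. This proves (A).

By Lemma 7, the law lies in $\mathcal P(m)$ for a bounded $m$. Since $\Lambda\le Ck_0$ and $k_0/n\asymp n^{-(2\alpha+1)/(2\alpha+2)}$, Theorem 1 gives $\operatorname{Err}\le CR_\alpha$.

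**Part (ii).** Step 1 of the proof of Theorem 2 supplies the term $\sqrt{\log(2q_0)/n}$ and covers bounded $n$.

For the other term, let $z\sim N(0,I)$, and let $z_*$ be its last $k_0$ coordinates. For $j\le q_1=q_0\wedge k_0$, let $y_j$ equal $b_j'z_*$ plus independent standard normal noise. Let the other responses be independent standard normals. Give the $b_j$ independent $N(0,c_1^2I/n)$ priors.

With prior probability tending to one, $\max_j\|b_j\|_2\le2c_1\sqrt{k_0/n}$. On this event, both $\max_j\|b_j\|_1$ and $(\sum_j\|b_j\|_2^2)^{1/2}$ are at most

$$2c_1k_0/\sqrt n\le Cc_1k_0^{-\alpha}.$$

After standardization, the nonzero rows of $A$ are $b_j'/\sqrt{1+\|b_j\|_2^2}$, and they lie within distance $2k_0$ of the diagonal. For small $c_1$, the law therefore belongs to $\mathcal H_\alpha$.

Let $Z$ be the $2n\times k_0$ training design formed from these coordinates. Given the data and $z$, the medians $b_j'z_*$ are independent normals with variance $z_*'(nc_1^{-2}I+Z'Z)^{-1}z_*$. With probability tending to one, $\|Z'Z\|_2\le Cn$ and $\|z_*\|_2^2\ge k_0/2$, so this variance is at least $ck_0/n$.

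By Lemma 6, every estimator has error at least $c\sqrt{k_0\log(2q_1)/n}$ with probability at least $c$ under the prior. Discarding the vanishing prior mass outside $\mathcal H_\alpha$ preserves this conclusion. Since $\log2q_1\asymp L$, the proof is complete. ∎

## References

Andoni, A., Krauthgamer, R. & Pogrow, Y. (2019). On solving linear systems in sublinear time. *Innovations in Theoretical Computer Science*. arXiv:1809.02995.

Barber, R. F. & Kolar, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Annals of Statistics* 46.

Berthet, P. & Fort, J.-C. (2020). Exact rate of convergence of the expected $W_2$ distance between the empirical and true Gaussian distribution. *Electronic Journal of Probability* 25.

Bickel, P. J. & Levina, E. (2008). Regularized estimation of large covariance matrices. *Annals of Statistics* 36.

Bobkov, S. & Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the American Mathematical Society* 261.

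Cai, T. T. & Zhang, L. (2018). High-dimensional Gaussian copula regression: Adaptive estimation and statistical inference. *Statistica Sinica* 28. arXiv:1512.02487.

Cai, T. T. & Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics* 40.

Chen, W.-K., Dafnis, N. & Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics* 280. arXiv:1306.2410.

Fan, J., Xue, L. & Zou, H. (2016). Multitask quantile regression under the transnormal model. *Journal of the American Statistical Association* 111, 1726–1735.

Fuk, D. Kh. & Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory of Probability and Its Applications* 16.

Guo, Z. & Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Processes and their Applications* 150. arXiv:1904.12897.

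Lee, K., Lee, K. & Lee, J. (2021). Estimation of conditional mean operator under the bandable covariance structure. arXiv:2103.06420.

Liu, Y. & Ren, Z. (2020). Minimax estimation of large precision matrices with bandable Cholesky factor. *Annals of Statistics* 48. arXiv:1712.09483.

Shin, C. E. & Sun, Q. (2009). Stability of localized operators. *Journal of Functional Analysis* 256.

Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.
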